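# How Often the Turnpike Property Fails in Convex Lagrange Problems Having a Small Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex problem of Lagrange with $n$ state variables and discount rate $0<\rho\le1$ is embedded in a family with $2n+1$ parameters: a depreciation rate, an inflow of stocks, and a linear return on stocks. No curvature is assumed. We consider the solutions of the Hamiltonian system that obey a fixed bound on position and velocity. Within a fixed bounded set of parameters, those for which the turnpike set has diameter greater than $\eta\le\frac12$ are shown to have measure at most $C\rho\log(1/(\rho\eta))$, where $C$ does not depend on the Lagrangian. If the Hamiltonian has a $\Lambda$-Lipschitz gradient, $\Lambda\ge2$, then all such solutions converge to one classical saddle point, except for parameters of measure at most $C\rho\log(\Lambda/\rho)$. For $n\ge4$ and small $\rho$, these uniform bounds (capped at a constant, the first for $\eta\le\rho$) are of the exact order, logarithm included. Finally, for $n=6$, one Hamiltonian is constructed whose turnpike set fails to be a point on a parameter set of measure bounded away from zero as $\rho\to0$.

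## 1. Introduction

Let $L$ be a closed proper convex function on $R^n\times R^n$, and let
$$H(k,q)=\sup_v\{v\cdot q-L(k,v)\}$$
be its Hamiltonian, which is concave in $k$ and convex in $q$. For $0<\rho\le1$ and $\theta=(\delta,a,b)\in R\times R^n\times R^n$, consider the minimization of
$$\int_0^{\infty}\big[L(k,\dot k+\delta k-b)-a\cdot k\big]e^{-\rho t}\,dt,\qquad k(0)\text{ given}.\tag{1.1}$$
In a growth model, $\delta$ is the depreciation rate, $b$ is an exogenous inflow of goods, and $a$ is a direct return on the stocks. The Hamiltonian system for $z=(k,q)$ is
$$(-\dot q+\rho q,\ \dot k)\in\partial H_\theta(k,q),\qquad H_\theta=H-\delta k\cdot q+a\cdot k+b\cdot q.\tag{1.2}$$
A bounded solution over $[0,\infty)$ consists of an arc $k$ that is optimal among bounded arcs, together with prices $q$ supporting it.

Rockafellar [18] established saddle point behavior near a stationary point when the Hamiltonian is $\alpha$-concave and $\beta$-convex there and $\rho^2<4\alpha\beta$. Other conditions that weigh curvature against discounting are due to Cass and Shell [4], Brock and Scheinkman [3], Magill [11] and Montrucchio [15]. The neighborhood theorems of McKenzie [12] and Montrucchio [14] ask for less, and confine optimal paths to a prescribed neighborhood once $\rho$ is below a threshold that depends on the model. For later developments see [9, 19].

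No threshold serves for all models, since cycles and chaos occur at arbitrarily low discount rates [1, 2, 16]. One may still ask how much stability follows from convexity and patience alone. We answer this by determining how large the set of exceptional $\theta$ can be.

Fix $R_0\ge2$, and let $\Theta=\{\theta: |\delta|\le R_0,\ |(a,b)|\le R_0\}$. Call a solution of (1.2) *admissible* if $|z(t)|\le R_0$ and $|\dot z(t)|\le R_0$ a.e. (When $H$ is finite, each bounded solution is admissible for some $R_0$.) Let $\mathcal S(\theta)$ be the set of admissible solutions over $(-\infty,\infty)$, and put
$$\mathcal A(\theta)=\{z(0): z\in\mathcal S(\theta)\},\qquad d(\theta)=\operatorname{diam}\mathcal A(\theta),$$
with $d=0$ if the set is empty.

We call $\mathcal A(\theta)$ the *turnpike set*. By Proposition 1 below, admissible solutions over any interval stay in any given neighborhood of it, apart from initial and final periods of uniformly bounded length. No smaller closed set has this property. It contains all admissible stationary points and cycles, and the limit sets of all admissible solutions. The classical turnpike property is thus the assertion $d(\theta)=0$.

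Throughout, "meas" is Lebesgue measure, and $C$ denotes constants depending only on $n$ and $R_0$.

**Theorem 1.** *For every closed proper convex $L$, every $\rho\in(0,1]$ and every $\eta\in(0,\frac12]$,*
$$\operatorname{meas}\{\theta\in\Theta: d(\theta)>\eta\}\le C\rho\log\frac1{\rho\eta}.$$

For instance, $d(\theta)\le\exp(-\rho^{-1/2})$ outside a set of measure $C\rho^{1/2}$. The Lagrangian may have kinks, flat pieces and infinite values, and the parameters add no curvature to it.

**Theorem 2.** *Suppose $H$ is finite and differentiable near the ball $|z|\le R_0$, and $\nabla H$ is $\Lambda$-Lipschitz on that ball, where $\Lambda\ge2$. Let $\rho\in(0,1]$. Then for all $\theta\in\Theta$ outside a set of measure at most $C\rho\log(\Lambda/\rho)$, one has $d(\theta)=0$, and if there is any admissible solution over $[0,\infty)$, the following hold.*

(a) *The ball contains exactly one stationary point $\bar z$. Every admissible solution over $[0,\infty)$ tends to $\bar z$ exponentially.*

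(b) *The map $\nabla H$ is differentiable at $\bar z$. The linearized system has $n$ eigenvalues with negative real part and $n$ with real part greater than $\rho$.*

The linear analysis behind (b) excludes only a set of measure $C\rho$. The logarithm is a nonlinear effect, and it cannot be removed.

**Theorem 3.** *Let $n\ge4$. There are $c,\rho_0>0$, depending only on $n$, with the following property. For each $\rho\in(0,\rho_0]$ and $\Lambda\ge1$ there is an $L$ whose Hamiltonian is $C^\infty$ with $\Lambda$-Lipschitz gradient, such that*
$$\operatorname{meas}\{\theta\in\Theta: d(\theta)>\rho/\Lambda^2\}\ge c\min\{1,\ \rho\log(\Lambda/\rho)\}.$$

Taking $\Lambda=(\rho/\eta)^{1/2}$, we obtain from Theorems 1 and 3, for $n\ge4$ and $0<\eta\le\rho\le\min\{\rho_0,\frac12\}$,
$$\sup_L\ \operatorname{meas}\{\theta\in\Theta:d(\theta)>\eta\}\ \asymp\ \min\{1,\ \rho\log(1/\eta)\}.$$

The example in Theorem 3 depends on $\rho$. The last theorem shows that the tolerance $\eta$ is needed even for a fixed model.

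**Theorem 4.** *For $n=6$ there exist $c>0$ and an $L$ with finite Hamiltonian such that $\operatorname{meas}\{\theta\in\Theta:d(\theta)>0\}\ge c$ for every $\rho\in(0,1]$.*

The two lower bounds concern the diameter of the turnpike set. They do not specify whether the additional solutions are periodic, homoclinic or otherwise. We also leave open the exact order for $n\le3$.

Turnpike theorems that are generic in the sense of Baire category, in spaces of integrands, have been developed by Zaslavski [21]. Almost all linear perturbations of a static convex problem are treated by Drusvyatskiy and Lewis [6]. Results of these kinds give no bound in terms of the discount rate.

Several of our tools are borrowed. The identity (2.4) is the basic one of [4, 18]. We use Minty's parametrization [13] and Goebel's self-dual smoothing [8]. The covering argument is modeled on the use of Macbeath regions by Ewald, Larman and Rogers [7]. Averaging over $\delta$ plays the role that Wegner's estimate [20] has for random operators.

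In Section 2, Theorems 1 and 2 are reduced to a single estimate. Section 3 covers the relevant part of a subdifferential by ellipsoids whose total weight is only logarithmic. Section 4 shows that each ellipsoid accounts for exceptional parameters of measure at most $C\rho$ times its weight. Theorems 3 and 4 are proved in Sections 5 and 6.

## 2. Reduction to a Single Estimate

Put $N=2n$. By [17, Theorem 37.5], system (1.2) is equivalent to
$$\dot k=v-\delta k+b,\qquad \dot q=s+(\delta+\rho)q-a,\qquad (s,q)\in\partial L(k,v).\tag{2.1}$$
Write $X=(k,v)$, $Y=(s,q)$ and $Z=(X,Y)$. For $\theta\in\Theta$, admissible solutions satisfy $|Z(t)|\le R_1$ a.e., where $R_1\ge1$ depends only on $R_0$. They also satisfy
$$\Pi_\delta Z(t)=(a+\dot q,\ b-\dot k),\qquad\text{where }\ \Pi_\delta Z=(s+(\delta+\rho)q,\ \delta k-v).\tag{2.2}$$

**Proposition 1.** *Let $\theta_j\to\theta$, and let $z_j$ be admissible solutions for $\theta_j$ over intervals that exhaust the line. Then a subsequence converges locally uniformly to an element of $\mathcal S(\theta)$. In particular, $\mathcal A(\theta)$ is compact and $d$ is upper semicontinuous.*

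*Proof.* Along a subsequence, $z_j$ converges locally uniformly and $(v_j,s_j)$ converges weakly on bounded intervals. For $(s',q')\in\partial L(k',v')$, the inequality
$$(k_j-k')\cdot(s_j-s')+(v_j-v')\cdot(q_j-q')\ge0$$
passes to the limit a.e. Apply this to a countable dense subset of the graph of $\partial L$, and use maximal monotonicity. ∎

The difference of two elements of $\mathcal S(\theta)$ will be written $\Delta Z=(\Delta X,\Delta Y)$, with $\Delta X=(x,y)$ and $\Delta Y=(u,p)$. Then
$$\dot x=y-\delta x,\qquad \dot p=u+(\delta+\rho)p.\tag{2.3}$$
Hence $W=-x\cdot p$ satisfies
$$\dot W=\rho W-\Delta X\cdot\Delta Y,\qquad \Delta X\cdot\Delta Y\ge0.\tag{2.4}$$

If $\mathcal S(\theta)\neq\emptyset$, let $W^*(\theta)$ be the maximum of $W(0)$ over all differences. Let $\ell(\theta)$ be the supremum of $\operatorname{ess\,sup}|\Delta Z|$ over all differences. Thus $d\le\ell\le2R_1$. Note that the two solutions may be translated in time independently.

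A *window* is an interval of length $1/\rho$.

**Proposition 2.** *For $z,z'\in\mathcal S(\theta)$, the mean of $(X(t)-X'(t'))\cdot(Y(t)-Y'(t'))$ over a product of two windows is at most $6\rho W^*$.*

*Proof.* Since $W$ is bounded, (2.4) gives
$$W(t)=\int_t^\infty e^{-\rho(\tau-t)}\Delta X\cdot\Delta Y\,d\tau .$$
So the integral of $\Delta X\cdot\Delta Y$ over any window is at most $3W^*$. Apply this for each value of $t-t'$. These values fill an interval of length $2/\rho$. ∎

The next estimate will be proved in Section 4.

**Proposition 3.** *For every $\Lambda\ge2$, the set of $\theta\in\Theta$ with $0<\ell(\theta)\le\Lambda d(\theta)$ has outer measure at most $C\rho\log(\Lambda/\rho)$.*

*Proof of Theorem 1 using Proposition 3.* Take $\Lambda=2R_1/\eta$. ∎

*Proof of Theorem 2 using Proposition 3.* Here $(-s,v)=\nabla H(z)$, so $\ell\le(1+\Lambda)d$. Therefore $d=0$ outside a set of the required measure. With Proposition 1 this gives (a), except for the rate.

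At a point where $\nabla H$ is differentiable, the linearized system has matrix
$$\begin{pmatrix}E-\delta&B\\ A&-E^T+\delta+\rho\end{pmatrix},$$
with $A$ and $B$ symmetric and positive semidefinite. After subtraction of $\rho/2$ this is a Hamiltonian matrix, so its spectrum is invariant under $\lambda\mapsto\rho-\lambda$. Thus (b) holds unless there is an eigenvalue with $0\le\operatorname{Re}\lambda\le\rho$. We claim that, for fixed $A,B,E$, such $\delta$ have measure at most $C\rho$.

Let $\delta_i$ be such values, with eigenvalues $\lambda_i$ and eigenvectors $(\xi_i,\pi_i)$. The eigenvalue equations give
$$(\bar\lambda_i+\lambda_j-\rho+\delta_i-\delta_j)\,\xi_i^*\pi_j=\xi_i^*A\xi_j+\pi_i^*B\pi_j=:g_{ij}.$$
If $g_{ii}=0$, then $A\xi_i=B\pi_i=0$, and $\delta_i$ is within $\rho$ of the real part of an eigenvalue of $E$. Otherwise normalize so that $g_{ii}=1$. Then $|g_{ij}|\le1$ and $|\xi_i^*\pi_i|\ge1/\rho$.

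If $n+1$ values of this second kind were pairwise at least $(n+2)\rho$ apart, we would have $|\xi_i^*\pi_j|\le1/((n+1)\rho)$ for $i\ne j$. The matrix $(\xi_i^*\pi_j)$ would be strictly diagonally dominant, although its rank is at most $n$. This proves the claim.

Now parametrize the points $z$ of the ball with $|Z|\le R_1$ by $m=X+Y$, which ranges over a set of measure at most $C$. The map $z\mapsto m$ is Lipschitz. Hence the boundary of the ball and the points where $\nabla H$ is not differentiable correspond to a null set of $m$. By Fubini's theorem, the pairs $(\delta,m)$ at which (b) fails have measure at most $C\rho$.

By monotonicity, $m\mapsto Z$ is 1-Lipschitz. The parameters for which these points are stationary form the image of the above set under the $C$-Lipschitz map $(\delta,m)\mapsto(\delta,\Pi_\delta Z)$. They too have measure at most $C\rho$, and we discard them.

Finally, let $w=z-\bar z\to0$. By hyperbolicity there is a quadratic form $\mathcal E$ with $\frac d{dt}\mathcal E(w)\le-|w|^2$ for large $t$. Then $\int_t^\infty|w|^2\le\mathcal E(w(t))\le\mathrm{const}\,|w(t)|^2$, so the integral decays exponentially. Since $w$ is Lipschitz, $w$ does also. ∎

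## 3. Coverings of the Subdifferential

Fix $\Lambda\ge2$ and set
$$\epsilon=(\rho/\Lambda)^{24n}.$$

We first replace $L$ by a more convenient function. Let $G$ be the part of the graph of $\partial L$ where $|Z|\le R_1$. We may assume it is nonempty. Define
$$L_1(X')=\sup_{(X,Y)\in G}\{L(X)+Y\cdot(X'-X)\}+\tfrac12(|X'|-R_1)_+^2 .$$
This is a finite convex function. The graph of $\partial L_1$ contains $G$, and $|Y-X|\le2R_1$ everywhere on that graph. Following [8], put
$$f(U)=(1-\epsilon^2)\min_X\Big\{L_1(X)+\frac{|U-X|^2}{2\epsilon}\Big\}+\frac\epsilon2|U|^2 .$$
The graph of $\nabla f$ is the image of the graph of $\partial L_1$ under
$$T(X,Y)=(X+\epsilon Y,\ Y+\epsilon X).$$
Hence $|\nabla f(U)-U|\le2R_1$. The function $f$ is $\epsilon$-strongly convex with $\epsilon^{-1}$-Lipschitz gradient, and so the same is true of its conjugate $f^*$.

For $P=(U,V)$ and $P'=(U',V')$ in $R^N\times R^N$, write
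$$\Gamma(P)=f(U)+f^*(V)-U\cdot V\ge0,\qquad [P,P']=U\cdot V'+U'\cdot V.$$
The function $\Gamma$ vanishes exactly on the graph of $\nabla f$, and
$$\Gamma(P)+\Gamma(P')+(U-U')\cdot(V-V')=\Gamma(U,V')+\Gamma(U',V)\ge0.\tag{3.1}$$
For a unit vector $\xi$ we have $\Gamma(P)\ge\xi\cdot V-f(U+\xi)+f(U)$, whence
$$|U-V|\le\Gamma(P)+\tfrac12+2R_1.\tag{3.2}$$

For a positive definite symmetric matrix $Q$, let
$$|U|_Q^2=U\cdot QU,\qquad \|P\|_Q^2=|U|_Q^2+|V|_{Q^{-1}}^2 .$$
The norm $\|\cdot\|_Q$ is its own dual under the pairing $[\cdot,\cdot]$.

A *cell* with center $P_0$, shape $Q$ and radius $r>0$ is an ellipsoid
$$\mathcal B=\{P:\|P-P_0\|_Q\le r\}\quad\text{on which}\quad\Gamma\le8N^2r^2 .$$

**Proposition 4.** *Let $h>0$. Let $\mathcal M$ be a nonempty convex set of probability measures on a bounded part of the graph of $\nabla f$, and suppose*
$$\iint(U-U')\cdot(V-V')\,d\mu(P)\,d\mu'(P')\le h\qquad(\mu,\mu'\in\mathcal M).$$
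*Then there is a cell of radius $r=\sqrt h/(2N)$ whose center $P_0=(U_0,V_0)$ and shape $Q$ satisfy*
$$\int\|P-P_0\|_Q\,d\mu\le C\sqrt h\qquad(\mu\in\mathcal M).$$
*Moreover, $V_0$ is the mean of $V$ under some member of $\mathcal M$.*

*Proof.* We use John's theorem [10]: a convex body of dimension at most $N$ lies between an ellipsoid and its concentric $N$-fold enlargement.

The means of $V$ under the measures in $\mathcal M$ form a bounded convex set. Let $V_0$ be the center of a John ellipsoid of its closure, within its affine hull. If $\bar V$ belongs to the set, then so does $V_0-(\bar V-V_0)/(2N)$. Hence for each $\mu\in\mathcal M$ there is a $\nu\in\mathcal M$ with
$$\int V\,d\nu=V_0,\qquad \mu\le(2N+1)\nu.\tag{3.3}$$

Let $\phi(U)=\Gamma(U,V_0)$. This is a coercive convex function whose minimum, $0$, is attained at some $U_*$. By (3.1),
$$\iint\Gamma(U,V')\,d\mu\,d\mu'\le h\qquad(\mu,\mu'\in\mathcal M),\tag{3.4}$$
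and Jensen's inequality gives $\int\phi\,d\mu\le h$.

Choose $U_0$ and $Q$ so that
$$\{|U-U_0|_Q\le\sqrt h\}\subset\{\phi\le h\}\subset\{|U-U_0|_Q\le N\sqrt h\}.$$
If $\phi(U)>h$, then $U_*+h(U-U_*)/\phi(U)$ lies in $\{\phi\le h\}$. It follows that, for all $U$,
$$|U-U_0|_Q\le\sqrt h\,\big(N+2N\phi(U)/h\big).\tag{3.5}$$
In particular $\int|U-U_0|_Q\,d\mu\le3N\sqrt h$.

If $\|(\xi,\zeta)\|_Q\le r$, then (3.5) also yields
$$\Gamma(U_0+\xi,V_0+\zeta)=\phi(U_0+\xi)+\sup_U\{(U-U_0)\cdot\zeta-\phi(U)\}-\xi\cdot\zeta\le h+\frac h2+r^2\le2h .$$
Since $2h=8N^2r^2$, we have a cell.

It remains to estimate $V$. Take $\nu$ as in (3.3). We have
$$\Gamma(U,V)=\phi(U)+f^*(V)-f^*(V_0)-U\cdot(V-V_0).\tag{3.6}$$
So $\int\Gamma(U,V')\,d\nu(P')$ equals $\phi(U)$ plus a constant, and by (3.4) the constant is at most $h$. The integral is therefore at most $2h$ when $\phi(U)\le h$.

Subtract (3.6) at $U_0$ from (3.6) at $U_0+\xi$, where $|\xi|_Q=\sqrt h$. Since $\Gamma\ge0$, we get $\int|\xi\cdot(V-V_0)|\,d\nu\le5h$. Summation over the principal axes of $Q$ gives $\int|V-V_0|_{Q^{-1}}d\nu\le5N\sqrt h$. Now use (3.3). ∎

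Let $\frac12\mathcal B$ denote the concentric ellipsoid of half the radius. Call two cells *linked* if $[P-P',P-P']\le0$ for some $P\in\frac12\mathcal B$ and $P'\in\frac12\mathcal B'$. To compare shapes, put
$$D(Q,S)=\prod_{i=1}^N(\tau_i+\tau_i^{-1})^{1/2},$$
where the $\tau_i$ are the eigenvalues of $S^{-1}Q$. The *weight* of a cell is $r^ND(Q,I)$.

**Proposition 5.** (a) *The shape of a cell satisfies $\|Q\|,\|Q^{-1}\|\le C/\epsilon$.*

(b) *If $\mathcal B$ and $\mathcal B'$ are linked and $r'\le r$, then $\mathcal B'\subset\{\|P-P_0\|_Q\le Cr\}$.*

(c) *If cells $\mathcal B_j$, no two of them linked, lie in a $\|\cdot\|_S$-ball of radius $t$, then $\sum_jr_j^ND(Q_j,S)\le Ct^N$.*

*Proof.* (a) If $|\xi|_Q=r$, strong convexity gives
$$\epsilon|\xi|^2\le\Gamma(U_0+\xi,V_0)+\Gamma(U_0-\xi,V_0)\le16N^2|\xi|_Q^2 .$$
The same argument applies to $f^*$.

(b) Let $P,P'$ be the linking points and $E=P-P'$. For $\|\zeta\|_Q\le r/2$ and $\|\zeta'\|_{Q'}\le r'/2$, apply (3.1) to $P+\zeta$ and $P'-\zeta'$. Since $[E,E]\le0$, the result is
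$$[E,\zeta]+[E,\zeta']+[\zeta,\zeta']\ge-Cr^2 .$$
Taking $\zeta'=0$ and using self-duality, we find $\|E\|_Q\le Cr$. Adding the inequalities for $(\zeta,\zeta')$ and $(-\zeta,-\zeta')$, we find $\|\zeta'\|_Q\le Cr$. These two bounds give (b).

(c) Let $\pi(U,V)=S^{1/2}U+S^{-1/2}V$. If $\pi P=\pi P'$, then $[P-P',P-P']\le0$. So the sets $\pi(\frac12\mathcal B_j)$ are disjoint. They lie in a Euclidean ball of radius $\sqrt2\,t$ in $R^N$. The volume of $\pi(\frac12\mathcal B_j)$ is a fixed multiple of
$$r_j^N\det\big(S^{1/2}Q_j^{-1}S^{1/2}+S^{-1/2}Q_jS^{-1/2}\big)^{1/2}=r_j^ND(Q_j,S).\qquad∎$$

Call two cells *similar* if $D(Q,Q')\le K_0$, where $K_0>2^{N/2}$ depends only on $n$ and is fixed in the next proof. The norms of similar cells agree within a factor $K_0$.

**Proposition 6.** *Consider a family of cells lying in a Euclidean ball of radius $C$, whose radii belong to a sequence decreasing to zero. It has a countable subfamily $\mathcal F$, of total weight at most $C\log(1/\epsilon)$, such that every cell of the family is linked and similar to a member of $\mathcal F$ of equal or greater radius.*

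*Proof.* Go through the radii in decreasing order. At each radius keep selecting cells, as long as there is one that is not both linked and similar to a cell already selected. Each stage ends after finitely many steps. Indeed, centers and shapes range over a compact set, and two cells of equal radius with nearby centers and shapes are linked and similar. The resulting sequence $\mathcal F$ has the covering property.

Give a selected cell *depth* $0$ if it is linked to no earlier one. Otherwise let its depth exceed by one the greatest depth of the earlier cells linked to it. Cells of equal depth are not linked. By Proposition 5(c) with $S=I$, the cells of each depth have total weight at most $C$.

Each cell of depth $j+1$ is linked to an earlier cell of depth $j$, and by the selection rule it is not similar to that cell. Fix a cell of depth $j$, with shape $Q$ and radius $r$. By Proposition 5(b), and 5(c) with $S=Q$, the later cells of depth $j+1$ that are linked to it satisfy
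$$K_0\sum (r')^N\le C_1r^N,$$
where $C_1$ depends only on $n$. Choose $K_0\ge2C_1$. Then $\sum r^N\le C2^{-j}$ over the cells of depth $j$.

Since $D(Q,I)\le C\epsilon^{-N/2}$ by Proposition 5(a), the total weight is at most
$$C\sum_{j\ge0}\min\{1,\ 2^{-j}\epsilon^{-N/2}\}\le C\log(1/\epsilon).\qquad∎$$

## 4. Proof of the Main Estimate

We now prove Proposition 3. Let $0<\ell(\theta)\le\Lambda d(\theta)$, and let $h(\theta)$ be the least integer power of $2$ with
$$h(\theta)\ge12\rho W^*+\epsilon\ell^2 .$$

Let $\mathcal M$ be the convex hull of the distributions of $TZ(t)$, where $z\in\mathcal S(\theta)$ and $t$ is uniform on a window. Under $T$ one has
$$\Delta U\cdot\Delta V=(1+\epsilon^2)\Delta X\cdot\Delta Y+\epsilon|\Delta Z|^2 .$$
By Proposition 2, therefore, Proposition 4 applies with $h=h(\theta)$ and yields a cell $\mathcal B(\theta)$.

These cells lie in a ball of radius $C$. Indeed, $h(\theta)\le C$ and $|V_0|\le C$. If $(U,V)$ lies in the cell, then so does $(U,V_0)$, and (3.2) bounds first $U$ and then $V$.

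Apply Proposition 6, and assign each $\theta$ to a member of $\mathcal F$ that covers $\mathcal B(\theta)$ in the sense stated there. Fix a member, with center $P_0$, shape $Q$ and radius $r$. Since $\log(1/\epsilon)=24n\log(\Lambda/\rho)$, it suffices to prove that the parameters assigned to it have outer measure at most
$$C\rho\,r^ND(Q,I).\tag{4.1}$$

By Proposition 5(a), the map $T^{-1}(U,V)=(U-\epsilon V,V-\epsilon U)/(1-\epsilon^2)$ has norm at most $C$ with respect to $\|\cdot\|_Q$. Put $Z_0=T^{-1}P_0$, and let $\theta$ be an assigned parameter. Propositions 4 and 5(b), together with similarity, give
$$\rho\int_{\mathcal I}\|Z-Z_0\|_Q\,dt\le Cr,\qquad \rho\int_{\mathcal I}\|\Delta Z\|_Q\,dt\le C\sqrt{h(\theta)}\tag{4.2}$$
for every window $\mathcal I$, every element of $\mathcal S(\theta)$, and every difference of two elements.

*Step 1: the sections at fixed $\delta$.* For complex $\lambda$ let
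$$M_1(\lambda)=\begin{pmatrix}I\\ \lambda I\end{pmatrix},\qquad M_2(\lambda)=\begin{pmatrix}\lambda I\\ -I\end{pmatrix}.$$
Obtain $Q_1$ from $Q$, and $Q_2$ from $Q^{-1}$, by replacing each eigenvalue greater than $1$ by $1$. Set
$$m_i(\lambda)=\det\big(M_i(\lambda)^*Q_iM_i(\lambda)\big)^{1/2}\le(1+|\lambda|)^n .$$
By the Cauchy–Binet formula, $m_i$ is the norm of a vector-valued polynomial in $\lambda$ of degree at most $n$.

Average (2.2) over longer and longer intervals. By (4.2), $(a,b)$ lies in the image under $\Pi_\delta$ of the ball $\|Z-Z_0\|_Q\le Cr$. This image has volume
$$Cr^N\det\big(M_1^TQM_1\big)^{1/2}\det\big(M_2^TQ^{-1}M_2\big)^{1/2},$$
where $M_1$ is evaluated at $\delta+\rho$ and $M_2$ at $\delta$.

Let $\tau_j$ be the eigenvalues of $Q$. The Cauchy–Binet formula in an eigenbasis bounds the two determinants by $m_1^2\prod\max(\tau_j,1)$ and $m_2^2\prod\max(\tau_j^{-1},1)$. So the volume is at most
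$$Cr^ND(Q,I)\,m_1(\delta+\rho)\,m_2(\delta).\tag{4.3}$$

Consequently (4.1) holds for any class of assigned parameters whose values of $\delta$ lie in $n$ intervals of length $C\rho$. It holds for all assigned parameters if $m_1\le C\rho$ or $m_2\le C\rho$ throughout $[-R_0-1,R_0+1]$.

*Step 2: parameters with $\rho W^*\ge\epsilon\ell^2$.* Here $h\le26\rho W^*$. Choose a difference with $W(0)=W^*$. By (2.4), $W\ge W^*/3$ on $\mathcal I_0=[-1/\rho,0]$. After division of this difference by $\sqrt h$, we have
$$|x\cdot p|\ge\frac1{78\rho}\ \text{ on }\mathcal I_0,\qquad \rho\int_{\mathcal I}\|\Delta Z\|_Q\,dt\le C\ \text{ for every window }\mathcal I.\tag{4.4}$$

Suppose that $n+1$ such parameters have depreciation rates $\delta_i$ pairwise at least $(K_1+1)\rho$ apart. Take the corresponding normalized differences. Let $t_0,\dots,t_n$ be independent and uniform on $\mathcal I_0$, and put
$$w_{ij}(t)=x_i(t_i+t)\cdot p_j(t_j+t).$$
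By (2.3),
$$\dot w_{ij}+(\delta_i-\delta_j-\rho)w_{ij}=\Delta X_i(t_i+t)\cdot\Delta Y_j(t_j+t).$$
The function $w_{ij}$ is bounded on the whole line. For $i\ne j$, integration forward or backward according to the sign of the coefficient gives
$$|w_{ij}(0)|\le\int_{-\infty}^{\infty}e^{-K_1\rho|t|}\,|\Delta X_i(t_i+t)|_Q\,|\Delta Y_j(t_j+t)|_{Q^{-1}}\,dt .$$

By independence and (4.4), the expectation of the right side is at most $C/(K_1\rho)$. If $K_1$ is a sufficiently large constant, some choice of the $t_i$ therefore gives $\sum_{i\ne j}|w_{ij}(0)|<1/(78\rho)$. The matrix $(w_{ij}(0))$ of order $n+1$ is then strictly diagonally dominant. This is impossible, because its rank is at most $n$.

Hence the values of $\delta$ in this class lie in $n$ intervals of length $C\rho$.

*Step 3: parameters with $\rho W^*<\epsilon\ell^2$.* Here $h\le26\epsilon\Lambda^2d^2$. Choose a difference with $|(x(0),p(0))|=d$, and divide it by $d$. Then
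$$|(x,p)|\le1,\qquad|\Delta Z|\le\Lambda,\qquad|(\dot x,\dot p)|\le C\Lambda,\qquad \rho\int_{\mathcal I}\|\Delta Z\|_Q\,dt\le C\Lambda\sqrt\epsilon .$$

Suppose first that $|x(0)|\ge\frac12$. Let $\kappa=\epsilon^{1/4}\le\rho$ and $g(t)=e^{-\kappa|t|}x(t)$. Since $|\Delta X|_{Q_1}^2\le\Lambda|\Delta X|_Q$,
$$\int|(g,\dot g+\delta g)|^2_{Q_1}dt\le2\int e^{-2\kappa|t|}\big(\Lambda|\Delta X|_Q+\kappa^2\big)dt\le C\Lambda^2\kappa .\tag{4.5}$$

Take a fixed Schwartz function $\chi$ of integral $1$ whose Fourier transform is supported in $[-1,1]$, and put $\chi_\Omega(t)=\Omega\chi(\Omega t)$. The function $g$ is $C\Lambda$-Lipschitz. So $|(g*\chi_\Omega)(0)|\ge\frac14$ when $\Omega$ is a suitable constant multiple of $\Lambda$. The Cauchy–Schwarz inequality then gives
$$\int_{-\Omega}^{\Omega}|\hat g(\omega)|^2d\omega\ge\frac1{C\Lambda}.$$

Compare this with (4.5) by Plancherel's theorem. There must be an $\omega$ with $|\omega|\le C\Lambda$ and a complex vector $\xi\neq0$ such that
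$$|M_1(\delta+\mathrm i\omega)\xi|_{Q_1}^2\le C\Lambda^3\kappa|\xi|^2 .$$
The other singular values of $Q_1^{1/2}M_1(\delta+\mathrm i\omega)$ are at most $C\Lambda$. Therefore
$$m_1(\delta+\mathrm i\omega)\le C\Lambda^{n+1/2}\epsilon^{1/8}\le C\rho\,(\rho/\Lambda)^n .\tag{4.6}$$

Either the values of $\delta$ in this class lie in $n$ intervals of length $2\rho$, or $n+1$ of them are pairwise at least $\rho$ apart. In the latter case, interpolate at the corresponding points $\delta+\mathrm i\omega$. The Lagrange basis polynomials are at most $C(\Lambda/\rho)^n$ in modulus on $[-R_0-1,R_0+1]$, so (4.6) gives $m_1\le C\rho$ on that interval. In both cases Step 1 yields (4.1).

If instead $|p(0)|\ge\frac12$, use $\Delta Y=(\dot p-(\delta+\rho)p,\ p)$. The same argument applies with $Q_2$ and $M_2(\delta+\rho-\mathrm i\omega)$.

This proves (4.1), and with it Proposition 3 and Theorems 1 and 2. ∎

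## 5. Necessity of the Logarithm

We construct a convex function that resembles different quadratic forms at different scales. Each scale destabilizes its own interval of depreciation rates. Two tools are needed.

The first is the Conley index [5]. A compact set $\mathcal N$ is *isolating* for a smooth vector field if the solutions that stay in $\mathcal N$ for all time lie in its interior. The index has the following properties.

- It depends only on the invariant set formed by these solutions.
- It is unchanged along a homotopy of fields for which $\mathcal N$ remains isolating.
- For a neighborhood of the origin and a hyperbolic linear field, it is the homotopy type of a pointed sphere whose dimension is the unstable dimension.

In particular, if $\mathcal N\subset\mathcal N'$ are isolating and have different indices, then some solution stays in $\mathcal N'$ for all time but does not stay in $\mathcal N$.

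The second tool is a smoothed polygonal parabola. For $0<\tau\le\frac14$, let $\psi_\tau'$ be the convolution of $\lfloor t\rfloor+\frac12$ with a standard even mollifier supported in $[-\tau,\tau]$, and let $\psi_\tau(0)=0$. Then
$$\psi_\tau'(0)=0,\qquad|\psi_\tau'(t)-t|\le\tfrac12,\qquad0\le\psi_\tau''\le C/\tau,\tag{5.1}$$
and $\psi_\tau''$ vanishes at distance $\tau$ or more from the integers.

We identify $R^2$ with $\mathbb C$, keeping the real inner product.

*Proof of Theorem 3.* Let $n=4$, so that $k,q\in\mathbb C^2$. We first work with discount rate $1$, and rescale at the end. Let $K$ be a large absolute constant, $J\ge1$ an integer, and $r_0,\Omega>0$. In this proof the constants $C$ are absolute and independent of $K$.

*Step 1: the Hamiltonian.* For $0\le m\le J$ put
$$T_mx=(x_1/4,\ x_2-mx_1),\qquad|x|_m=|T_mx|,\qquad A_m(x)=\sigma_m|x|_m^2,$$
$$\sigma_m=50^{-m},\qquad r_m=K^{-m}r_0,\qquad t_m=\sqrt K\,r_m .$$
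Then
$$|x|_{m\pm1}\le5|x|_m,\qquad \frac{|x|}{5(m+1)}\le|x|_m\le(m+2)|x| .$$
In particular $A_{m+1}\le\frac12A_m$. So there are real linear forms $\varphi_{ml}$ with
$$A_m-A_{m+1}=\sigma_m\sum_{l=1}^4\varphi_{ml}^2,\qquad\tfrac12|x|_m^2\le\sum_l\varphi_{ml}(x)^2\le|x|_m^2 .$$

With $\tau=1/(KJ)$, define
$$F_j=\tfrac12A_J+\sum_{m=j}^{J-1}\sigma_mr_m^2\sum_l\psi_\tau(\varphi_{ml}/r_m),\qquad F=F_0 .$$
The function $F$ is smooth and convex, with $\nabla F(0)=0$ and $\|\nabla^2F\|\le CKJ$. By (5.1),
$$\big|\nabla(F_j-\tfrac12A_j)(k)\cdot x\big|\le\sum_{m=j}^{J-1}\sigma_mr_m|x|_m\le2\sigma_jr_j|x|_j .\tag{5.2}$$
Let
$$H(k,q)=\Omega\,q\cdot\mathrm ik+q_1\cdot k_2+\tfrac12K^J|q_2|^2-F(k).$$
This function is finite and concave–convex, so it is the Hamiltonian of a closed proper convex Lagrangian.

Call $\bar k$ *$j$-regular* if $F-F_j$ is affine on $\{|k-\bar k|_j\le t_j\}$. This is so whenever, for all $m<j$ and all $l$, the distance from $\varphi_{ml}(\bar k)/r_m$ to the integers is at least $\tau+\sqrt K(5/K)^{j-m}$.

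The hyperplanes on which $\varphi_{ml}/r_m$ is an integer have spacing at most $C(m+1)r_m\le Cr_0$. So in any ball of radius at least $Cr_0$, the proportion of points that are not $j$-regular is at most $C(J\tau+K^{-1/2})$. For large $K$ this is at most $\frac14$.

*Step 2: the change of index.* Let $1\le j\le J$, put $\delta'=\delta+\frac12$, and suppose $|\delta'-j|\le\frac18$. Let $\bar z=(\bar k,\bar q)$ be a stationary point for which $\bar k$ is both $(j-1)$-regular and $j$-regular. Write $(x,p)=z-\bar z$. For $m\in\{j-1,j\}$ put
$$\mathcal N_m=\{|x|_m\le t_m,\ |p|\le t_0\},$$
so that $\mathcal N_j\subset\mathcal N_{j-1}$. By (5.2), on $\mathcal N_m$ we have
$$g:=\nabla F(k)-\nabla F(\bar k)=\sigma_mT_m^*\big(T_mx+e(x)\big),\qquad|e|\le4r_m .$$

With $\mathcal D=d/dt-\mathrm i\Omega-\frac12$, the system reads
$$(\delta'+\mathcal D)x_1=x_2,\qquad(\delta'+\mathcal D)x_2=K^Jp_2,$$
$$(\delta'-\mathcal D)p_1=-g_1,\qquad(\delta'-\mathcal D)p_2=p_1-g_2 .\tag{5.3}$$
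Elimination gives
$$\chi(\mathcal D)x_1=-\tfrac14e_1-(\delta'-m-\mathcal D)e_2,\tag{5.4}$$
where
$$\chi(\zeta)=\varepsilon(\delta'^2-\zeta^2)^2+\mu^2-\zeta^2,\qquad\mu^2=\tfrac1{16}+(\delta'-m)^2,\qquad\varepsilon=50^mK^{-J}.$$

For large $K$, the number $\varepsilon(J+2)^4$ is as small as we please, uniformly in $J$. As a quadratic in $\zeta^2$, $\chi$ then has one root $\zeta_1^2\in[\mu^2,\mu^2+0.01]$ and another $\zeta_2^2\ge\varepsilon^{-1}-2$. Thus
$$\chi=\varepsilon(\zeta^2-\zeta_1^2)(\zeta^2-\zeta_2^2),\qquad\zeta_1\in\begin{cases}[\frac14,\frac13]&\text{if }m=j,\\ [0.9,\,1.2]&\text{if }m=j-1.\end{cases}$$
When $e=0$, the eigenvalues are $\mathrm i\Omega+\frac12\pm\zeta_1$ and $\mathrm i\Omega+\frac12\pm\zeta_2$. The linear system is therefore hyperbolic. Its real unstable dimension is $6$ for $m=j$ and $4$ for $m=j-1$.

We check that $\mathcal N_m$ remains isolating when $e$ is multiplied by any factor in $[0,1]$. For real $\zeta\ne-\frac12$, the operator $\mathcal D-\zeta$ has an inverse on $L^\infty$ of norm $|\zeta+\frac12|^{-1}$. Hence the operators
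$$\varepsilon^{-1}(\mathcal D^2-\zeta_2^2)^{-1}\qquad\text{and}\qquad\mathcal D^l(\mathcal D^2-\zeta_1^2)^{-1},\quad l=0,1,2,$$
have norm at most $C$.

Consider a solution that stays in $\mathcal N_m$ for all time. Since $T_mx=(x_1/4,\ (\delta'-m+\mathcal D)x_1)$, equation (5.4) gives $|x|_m\le Cr_m$. Then $|g|\le Cr_0$, and (5.3) gives $|p|\le Cr_0$. For large $K$, these bounds place the solution in the interior of $\mathcal N_m$.

The indices of $\mathcal N_j$ and $\mathcal N_{j-1}$ therefore differ. So some solution stays in $\mathcal N_{j-1}$ for all time and has $|x(0)|_j>t_j$. It satisfies
$$\sup_t|z(t)-\bar z|\le Ct_0,\qquad|z(0)-\bar z|>\frac{t_j}{j+2}\ge\frac{t_0}{2(2K)^J}.\tag{5.5}$$

*Step 3: rescaling and counting.* The system for the Hamiltonian $\rho H$, the discount rate $\rho$ and the parameter $\rho\theta$ is the one just studied, with all velocities multiplied by $\rho$. Choose
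$$\Omega=\frac\Lambda{2\rho},\qquad J=\Big\lfloor\min\Big\{\frac1\rho,\ \frac{\log\Omega}{2\log(2K)}\Big\}\Big\rfloor,\qquad t_0=\frac{c_0}\Lambda,$$
where $c_0$ is a small absolute constant. If $\rho_0$ is small, then $J\ge1$.

Since $(2K)^J\le\sqrt\Omega$, the terms of the vector field other than the rotation have Lipschitz constant at most $C\sqrt\Omega\le\Omega/2$. Hence $\rho\nabla H$ and the rescaled field are $\Lambda$-Lipschitz. Moreover, for fixed $\delta$, consider the map that sends $\bar z$ to the rescaled parameter $\rho(a,b)$ for which $\bar z$ is stationary. It fixes the origin, and it multiplies distances by a factor between $\Lambda/4$ and $\Lambda$.

Let $\bar k$ and $\bar q$ range over the balls of radius $1/(2\Lambda)$ about the origin, with $\bar k$ regular for both $j-1$ and $j$. At least half of the values of $\bar k$ qualify. So the corresponding points $\rho(a,b)$ fill a subset of the unit ball whose measure is at least an absolute constant.

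For small $c_0$, the rescaled solutions in (5.5) satisfy $|z|\le1$ and $|\dot z|\le1$. They show that
$$d>\frac{c_0}{2\Lambda\sqrt\Omega}>\frac1{2\Lambda\Omega}=\frac\rho{\Lambda^2}.$$
As $j$ runs from $1$ to $J$, the rescaled depreciation rate $\rho\delta$ fills $J$ disjoint subintervals of $[0,1]$, each of length $\rho/4$. The total measure is thus at least a constant multiple of $\rho J$, as required.

For $n>4$, add $\frac12(|q'|^2-|k'|^2)$ to $\rho H$ in the remaining coordinates. When $|(a',b')|\le\frac12$, this independent subsystem has a stationary point of norm at most $1$, and we hold it there. ∎

## 6. A Single Exceptional Model

The Lipschitz constant in Theorem 2 limits the frequency of oscillations. Without it, the preceding construction can be continued through infinitely many scales, at higher and higher frequencies.

*Proof of Theorem 4.* For $k,v\in\mathbb C^3$ and a differentiable convex function $F$ on $\mathbb C^2$, let
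$$L^F(k,v)=\tfrac12|k_1|^2+F(k_3,v_3)\quad\text{if }v_1=k_2\text{ and }v_2=k_3,$$
and let $L^F=+\infty$ otherwise. Write $w=(k_3,v_3)$. The graph of $\partial L^F$ is given by the two constraints together with
$$s_1=k_1,\qquad s_2=-q_1,\qquad(s_3+q_2,\ q_3)=\nabla F(w).\tag{6.1}$$

*Step 1: quadratic models.* Take $F=\frac12A$, where
$$A(x,y)=\omega^{-3}\big(\gamma^2|x|^2+|y-(\delta_0+\mathrm i\omega)x|^2\big),\qquad\gamma>0 .$$
This form is positive definite, and it tends to $0$ as $\omega\to\infty$. Put $\delta'=\delta+\rho/2$ and $\mu=(\gamma^2+(\delta'-\delta_0)^2)^{1/2}$. Elimination in (2.1) and (6.1) shows that the eigenvalues are $\rho/2+\zeta$, where
$$\omega^3+(\delta'^2-\zeta^2)^2\big(\mu^2-(\zeta-\mathrm i\omega)^2\big)=0 .$$

As $\omega\to\infty$, four roots have the form $\omega^{1/4}(u+o(1))$ with $u^4=-1$. The other two are $\mathrm i\omega\pm\mu+o(1)$. This holds uniformly for bounded $(\delta,\rho)$. So for large $\omega$, uniformly on compact sets where $\mu\ne\rho/2$, the system is hyperbolic. Its real unstable dimension is $6$ if $\mu>\rho/2$ and $8$ if $\mu<\rho/2$.

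Cover the set $[-1,1]\times(0,1]$ of pairs $(\delta,\rho)$ by compact subsets $\Sigma_1,\Sigma_2,\dots$, on each of which some choice of $(\gamma,\delta_0)$ gives $\mu<\rho/2$. Use that choice for a form $A_{2j}$, and use $\gamma=1$, $\delta_0=0$ for a form $A_{2j-1}$.

Let $\tau_m=2^{-m}\tau_0$, with $\tau_0$ a small absolute constant. Choose the frequencies successively so large that $A_{m+1}\le\frac12A_m$, that $\|A_m\|\le\tau_m^2$, and that $A_{2j-1}$ and $A_{2j}$ give hyperbolic systems of unstable dimensions $6$ and $8$ throughout $\Sigma_j$.

*Step 2: superposition.* Write $A_m-A_{m+1}=\sum_{l=1}^4\varphi_{ml}^2$. For radii $r_m\downarrow0$, to be chosen successively, put
$$f_m=r_m^2\sum_l\psi_{\tau_m}(\varphi_{ml}/r_m),\qquad F=\sum_{m\ge1}f_m,\qquad F^J=\tfrac12A_J+\sum_{m<J}f_m .$$
By (5.1), the gradients of $F$ and $F^J$ vanish at $0$ and are $C\tau_0$-Lipschitz. Also $|\nabla F^J-\nabla F|\le Cr_J$. In particular, $F$ grows quadratically, and so $L^F$ has a finite Hamiltonian. Each $F^J$ is smooth and strongly convex, and so it defines a smooth Hamiltonian vector field.

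For fixed $(\delta,\rho)$, the stationary points of the whole family are parametrized by $(k_1,k_2,w,q_1,q_2)\in\mathbb C^6$. With $\hat\delta=\delta+\rho$, the corresponding parameters are
$$b=(\delta k_1-k_2,\ \ \delta k_2-k_3,\ \ \delta k_3-v_3),$$
$$a=\big(k_1+\hat\delta q_1,\ \ \hat\delta q_2-q_1,\ \ F_x(w)+\hat\delta F_y(w)-q_2\big).$$
Without the terms in $F$, this is a linear isomorphism with uniformly bounded inverse. For small $\tau_0$ the full map is therefore uniformly bi-Lipschitz. Restrict $w$ and $(k_1,k_2,q_1,q_2)$ to fixed small balls about the origin, so that $|\bar z|\le1$ and $|(a,b)|\le1$.

Call $\bar w$ *regular* if every $\varphi_{ml}(\bar w)/r_m$ is at distance at least $2\tau_m$ from the integers. If $\tau_0$ and the $r_m$ are small, at least half of the ball is regular. Near a regular point, $f_1,\dots,f_{m-1}$ are affine on a ball whose radius $\varrho_m$ is determined before $r_m$ is chosen.

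*Step 3: the change of index.* Let $(\delta,\rho)\in\Sigma_j$, $m\in\{2j-1,2j\}$ and $J\ge2j$. Let $\bar z$ be a stationary point for $F^J$ with $\bar w$ regular. Obtain $\tilde F$ from $F^J$ by replacing $f_1,\dots,f_{m-1}$ by their affine extensions from $\bar w$. By (5.1), $\nabla(\tilde F-\frac12A_m)$ varies by at most $Cr_m$ over all of $\mathbb C^2$.

Now solve $q_3=\tilde F_y(k_3,v_3)$ for $v_3$. Both $w-\bar w$ and the vector field differ by at most $C_mr_m$ from the linear functions of $z-\bar z$ that belong to $\frac12A_m$. Here $C_m$ is independent of $J$, of $\bar z$ and of the radii.

By uniform hyperbolicity on $\Sigma_j$, there is a constant $C_m'$, with the same independence, such that the ball $\mathcal N_m$ of radius $t_m=C_m'r_m$ about $\bar z$ remains isolating as the error is scaled to zero. Choose $r_m$ so small that $t_m<t_{m-1}$ (with $t_0=1$), and that $|w-\bar w|<\varrho_m$ and $|\dot z|\le1$ on $\mathcal N_m$. The fields of $\tilde F$ and $F^J$ then agree on $\mathcal N_m$.

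Thus $\mathcal N_{2j}\subset\mathcal N_{2j-1}$ have different indices. Hence $F^J$ has an admissible solution over the whole line with $|z(0)-\bar z|>t_{2j}$.

Let $J\to\infty$, keeping the data $(k_1,k_2,\bar w,q_1,q_2)$ of the stationary point fixed. The stationary points and the parameters converge to those for $F$. By (6.1), each point of the graph of $\partial L^F$ is a limit of points of the graphs of $\partial L^{F^J}$. So the proof of Proposition 1 applies, and gives $d(\theta)\ge t_{2j}>0$ for $L^F$.

For every $\rho\in(0,1]$ and $|\delta|\le1$, this holds on a set of $(a,b)$ whose measure is at least an absolute constant, by Step 2. Integration over $\delta$ completes the proof. ∎

**Remark.** None of the three parameters can be held fixed in Theorem 1. With $\delta=0$, the Hamiltonian $q\cdot\mathrm ik$ on $\mathbb C\times\mathbb C$ has cycles for all small $(a,b)$. With $a=0$ and $L\equiv0$, the arc $k$ is arbitrary. With $b=0$ and $L$ the indicator of the origin, the arc $q$ is arbitrary.

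## References

1. J. Benhabib and K. Nishimura, The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth, *J. Econ. Theory* **21** (1979), 421–444.
2. J. Benhabib and A. Rustichini, Equilibrium cycling with small discounting, *J. Econ. Theory* **52** (1990), 423–432.
3. W. A. Brock and J. A. Scheinkman, Global asymptotic stability of optimal control systems with applications to the theory of economic growth, *J. Econ. Theory* **12** (1976), 164–190.
4. D. Cass and K. Shell, The structure and stability of competitive dynamical systems, *J. Econ. Theory* **12** (1976), 31–70.
5. C. Conley, "Isolated Invariant Sets and the Morse Index," CBMS Regional Conference Series 38, Amer. Math. Soc., Providence, R.I., 1978.
6. D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, arXiv:1005.1082.
7. G. Ewald, D. G. Larman, and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17** (1970), 1–20.
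8. R. Goebel, Self-dual smoothing of convex and saddle functions, *J. Convex Anal.* **15** (2008), 179–190.
9. L. Grüne and L. Krügel, Local turnpike analysis using local dissipativity for discrete time discounted optimal control, arXiv:2101.11295.
10. F. John, Extremum problems with inequalities as subsidiary conditions, *in* "Studies and Essays Presented to R. Courant," pp. 187–204, Interscience, New York, 1948.
11. M. J. P. Magill, Some new results on the local stability of the process of capital accumulation, *J. Econ. Theory* **15** (1977), 174–210.
12. L. W. McKenzie, Turnpike theory, discounted utility, and the von Neumann facet, *J. Econ. Theory* **30** (1983), 330–352.
13. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
14. L. Montrucchio, The neighbourhood turnpike property for continuous-time optimal growth models, *Ricerche Economiche* **48** (1994), 213–224.
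15. L. Montrucchio, A turnpike theorem for continuous-time optimal-control models, *J. Econ. Dynam. Control* **19** (1995), 599–619.
16. K. Nishimura, G. Sorger, and M. Yano, Ergodic chaos in optimal growth models with low discount rates, *Econ. Theory* **4** (1994), 705–717.
17. R. T. Rockafellar, "Convex Analysis," Princeton University Press, Princeton, N.J., 1970.
18. R. T. Rockafellar, Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate, *J. Econ. Theory* **12** (1976), 71–113.
19. E. Trélat and E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
20. F. Wegner, Bounds on the density of states in disordered systems, *Z. Phys. B* **44** (1981), 9–15.
21. A. J. Zaslavski, "Turnpike Properties in the Calculus of Variations and Optimal Control," Springer, New York, 2006.
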